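# Lower bounds for planar multiterminal cuts with few terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the search over topologies in Hartvigsen's algorithm for the planar multiterminal cut problem can be compressed. For planar graphs with $n$ nodes and three terminals, we show that pure dynamic programs, that is, $(\min,+)$ circuits, need $\Omega(n^2)$ operations in the worst case. This matches the number of topologies and is optimal up to a factor $\log n$. Extended formulations of the three-terminal cut dominant need $\Omega(n^{3/2})$ inequalities in the worst case. For a fixed number $k$ of terminals, the worst-case size in both models is $n^{\Theta(\sqrt k)}$. None of these bounds uses a complexity hypothesis. For unrestricted algorithms we prove a reduction: an $O(n^c)$ algorithm for three terminals gives an $O(N^{12c/5}\log N)$ algorithm for the minimum weight triangle problem on $N$ nodes with polynomially bounded integer weights.

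## 1

Consider a connected planar graph $G=(V,E)$ with $n$ nodes, positive edge weights, and a set $V'$ of $k$ *terminals*. A *$V'$-cut* is a set of edges that meets every path between two different terminals. Dahlhaus et al. [8] showed that a $V'$-cut of minimum weight can be found in polynomial time when $k$ is fixed. Hartvigsen [13] showed that all of the difficulty lies in finding an optimal *topology*, which records the nodes at which the dual of an optimal cut branches. Given the topology, a minimum spanning forest and a Gomory–Hu cut collection produce the cut in time $O(kn\log n)$. His algorithm tries all $O(4^kn^{2k-4})$ topologies [13, Proposition 3.3].

We ask how much of this search can be avoided. The first case is $k=3$, where the search is over the $O(n^2)$ pairs of dual nodes. Two terminals can be handled in time $O(n\log\log n)$ [14], and by a linear program of size $O(n)$, so one might hope that a third terminal costs little. We give three results against this hope.

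The first is that a dynamic program using only minima and sums needs $\Omega(n^2)$ operations. Thus, in this model, the number of topologies is the true complexity up to a logarithmic factor. The second is that a linear programming formulation needs $\Omega(n^{3/2})$ inequalities, whatever extra variables it uses. The third is that a near-linear algorithm of any kind would find a minimum weight triangle in time $N^{2.4+o(1)}$. For comparison, the recent subcubic shortest path algorithm of Alman and Vassilevska Williams [3] has exponent $2.9995$. We have not found a superlinear lower bound for three terminals in planar graphs, in any of these three senses, in the literature.

For large $k$, Klein and Marx [17] lowered the exponent to $O(\sqrt k)$; see also [7]. Marx [22] proved that this is best possible under the Exponential Time Hypothesis, but a refutation of that hypothesis has since been announced [23]. Our fourth result is that the exponent $\Theta(\sqrt k)$ is unconditionally correct for linear programs and for pure dynamic programs.

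Several earlier ideas enter the proofs. Our potentials are a discrete form of paired calibrations [19]. The encoding of a matrix in a planar grid, and the use of a second grid to cancel a bilinear term, go back to Abboud and Dahlgaard [2]; see also [5]. Conditional bounds for other planar cut problems appear in [1]. The circuit bound uses the decomposition method of Jerrum and Snir [15]; see [16, 18] for later work. Multiterminal cut polyhedra are studied in [6]. Our polyhedral bounds use Yannakakis' rectangle method [24], a fooling set of the kind found by Amano [4], and the quadratic slack function of [11]. The proof for large $k$ follows the general plan of [22] and [12]. The upper bounds adapt known methods [7, 10, 17, 20] and are included to show what is tight.

Section 2 defines the models and states the theorems. Section 3 gives the construction on which all the lower bounds rest. Sections 4, 5 and 6 apply it to circuits, linear programs and unrestricted algorithms, respectively. Section 7 contains the upper bounds.

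## 2

A *circuit* for $(G,V')$ has one input gate for each edge weight and may have real constants. Every other gate takes the minimum or the sum of two earlier gates. For every positive weighting, its output must be the minimum weight of a $V'$-cut. Its *size* is its number of gates. The circuit may depend on $G$ and $V'$ in any way, but not on the weights.

The *dominant* $P(G,V')$ is the set of vectors in $\mathbb R^E$ that are at least some convex combination of incidence vectors of $V'$-cuts. An *extended formulation* is a system of linear equations and inequalities whose solution set projects onto $P(G,V')$. Its *size* is its number of inequalities.

Let $\mathrm{dp}_k(n)$ be the least $s$ such that every connected simple planar graph with at most $n$ nodes and with $k$ terminals has a circuit of size at most $s$. Define $\mathrm{lp}_k(n)$ in the same way for extended formulations.

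**Theorem 2.1.** *We have $\mathrm{dp}_3(n)=\Omega(n^2)$ and $\mathrm{dp}_3(n)=O(n^2\log n)$.*

**Theorem 2.2.** *We have $\mathrm{lp}_3(n)=\Omega(n^{3/2})$ and $\mathrm{lp}_3(n)=O(n^2\log n)$.*

**Theorem 2.3.** *There is an absolute constant $C$ such that, for each fixed $k\ge4$, both $\mathrm{lp}_k(n)$ and $\mathrm{dp}_k(n)$ are $\Omega(n^{\lfloor\sqrt k\rfloor/4})$ and $O(n^{C\sqrt k})$. The implied constants depend on $k$.*

**Theorem 2.4.** *Let $c\ge1$. Suppose that the minimum weight of a three-terminal cut in a planar graph with polynomially bounded positive integer weights can be found in time $O(n^c)$. Then the minimum weight of a triangle in an $N$-node graph with polynomially bounded integer weights can be found in time $O(N^{12c/5}\log N)$.*

**Observation 2.5.** Theorem 2.1 does not apply to algorithms that branch on comparisons of weights. For these we have only Theorem 2.4. It gives $c\ge5\tau/12$ if the triangle problem needs time $N^{\tau-o(1)}$, which is superlinear provided $\tau>2.4$. We also leave open the gap in Theorem 2.2.

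We construct our examples in the dual. Let $H$ be a connected plane graph and $R'$ a set of its regions. As in [13], an *$R'$-separation* is an edge set of $H$ whose drawing leaves the members of $R'$ in different regions. These sets are exactly the $V'$-cuts of the dual graph, where $V'$ corresponds to $R'$.

To make the dual simple, replace each of its edges by a path of three edges of the same weight. The resulting graph $G$ has $O(|E(H)|)$ nodes and the same optimum. We regard each separation as a $V'$-cut of $G$ by using the first edge of each path. Identifying inputs turns a circuit for $G$ into one for the separation problem in $H$. It therefore suffices to work with $H$.

We write $[N]=\{1,\dots,N\}$, and $\mathbf 1_S$ for the incidence vector of $S$.

## 3

In this section we build plane graphs whose minimum weight separations can be described exactly.

A *piece* is a connected graph drawn in a closed disk, together with $d\in\{2,3\}$ *sides* and a *potential*. A side is a non-empty set of nodes, called *ports*, on the boundary of the disk. Different sides lie in disjoint arcs. The potential gives each node $a$ a vector $p(a)\in\mathbb Z^d$ with coordinate sum $0$, and adjacent nodes get different vectors.

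The *length* of an edge $ab$ is $\max_i|p_i(b)-p_i(a)|$. The step from $a$ to $b$ is *$i$-tight* if $p_i(b)-p_i(a)$ equals this length. An *$i$-leg* is a path of $i$-tight steps that ends at a port of side $i$. A *centre* is a node at which an $i$-leg starts for every $i$.

A *frame* is a loopless 2-connected plane multigraph $F$ with all degrees 2 or 3. An *assembly* $H$ is obtained from $F$ as follows. Each node is replaced by a piece with one side for each incident edge. Each edge is replaced by a *bundle*, which is a non-crossing perfect matching between the two corresponding sides. We let $R'$ be the set of regions of $H$ that correspond to regions of $F$.

A *configuration* consists of one edge from each bundle and, in each piece, a centre with a leg to the chosen port of each side. All our assemblies have at least one configuration.

Let $f=|E(F)|$, let $\pi$ be the largest absolute value of a coordinate of a potential, and put $B=2(f+1)\pi+1$. Define positive integer weights $w_0$ as follows. An edge of a piece gets its length. A bundle edge joining a port $r$ of a side $i$ to a port $r'$ of a side $j$ gets $B-p_i(r)-p_j(r')$.

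**Proposition 3.1.** *The minimum $w_0$-weight of an $R'$-separation is $fB$. The separations of this weight are exactly the edge sets of configurations. The legs of a configuration are edge disjoint.*

**Proof.** Take a configuration and two regions of $F$. Some cycle of $F$ separates these regions. The configuration contains a cycle through the same pieces and bundles, and this cycle separates the two corresponding members of $R'$. So every configuration is a separation.

In a piece with centre $a$ and chosen ports $r_i$, the legs have total length
$$\sum_i\bigl(p_i(r_i)-p_i(a)\bigr)=\sum_ip_i(r_i).$$
Hence a configuration has weight $fB$ when edges are counted with multiplicity.

Now let $S$ be a minimum weight separation. For each bundle, two members of $R'$ are joined by a curve that crosses only that bundle, so $S$ meets every bundle. Since $(f+1)(B-2\pi)>fB$, it has exactly one edge in each.

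Every edge of $S$ lies on a cycle of $S$, because deleting a bridge merges no regions. So in each piece, every chosen port is joined within the piece, by edges of $S$, to another chosen port. As there are at most three chosen ports, all are joined. Thus $S$ contains edge disjoint paths from some node $a$ of the piece to these ports.

The path to $r_i$ has length at least $p_i(r_i)-p_i(a)$, with equality only if it is an $i$-leg. Summing gives $w_0(S)\ge fB$, with equality only if $S$ is a configuration. Finally, a configuration with overlapping legs would be a separation of weight less than $fB$. □

We use two kinds of pieces. A *junction* is a three-sided piece with the following two properties.

(3.1) For each $i$, at most one $i$-leg starts at any node.

(3.2) No edge that has a 1-tight direction has a 2-tight or 3-tight direction.

The ports of each side are numbered by consecutive integers. By (3.1), a centre $u$ determines the numbers $t(u)=(t_1(u),t_2(u),t_3(u))$ of the ports at which its legs end.

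A *grid* is a rectangular grid graph with nodes $(s,t)$, $s,t\ge1$, laid out like the entries of a matrix. Side 1 has a pendant port $(s,0)$ to the left of each row $s$. Side 2 has a pendant port $(0,t)$ above each column $t$. The potential is $p(s,t)=(s-t,t-s)$.

In a grid, the two legs of a configuration form a path from some $(s,0)$ to some $(0,t)$ that moves only right and up. The path that turns only at $(s,t)$ is called the *hook*, and $(s,t)$ is its *corner*. A configuration is *standard* if it uses a hook in every grid. A matrix $M$ is *Monge* if the difference $M(s,t)-M(s-1,t)$ of consecutive rows is non-increasing in $t$.

**Proposition 3.2.** *Let every piece of an assembly be a junction or a grid. Give each centre of each junction an integer cost, and give each grid an integer Monge matrix. Define the cost of a standard configuration to be the sum of the costs of its junction centres and the matrix entries at its corners. Then there are positive integer weights $w$ and a number $b$ such that*

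(3.3) *every standard configuration has weight $b$ plus its cost;*

(3.4) *some standard configuration is a minimum weight $R'$-separation.*

*The weights and $b$ can be computed in linear time. They are polynomially bounded in the size of the assembly, the potentials, the costs and the matrix entries.*

**Proof.** We first define a perturbation $\delta$, starting from $\delta=0$.

In a junction, let $\varphi$ be the cost function, extended by $0$ to the other nodes. For each 1-tight step from $a$ to $a'$, add $\varphi(a)-\varphi(a')$ to $\delta(aa')$. For each port $r$ of side 1, add $\varphi(r)$ to $\delta$ on the bundle edge at $r$. By (3.2), the contribution of these terms to a configuration telescopes to the cost of its centre.

In a grid with matrix $M$, put $M(0,t)=0$, and let $\delta$ be $M(s,t)-M(s-1,t)$ on the edge from $(s,t)$ to $(s-1,t)$. A right-and-up path from $(s,0)$ to $(0,t)$ leaves each row $r\le s$ in some column $t_r\le t$, and $t_1=t$. Its $\delta$-weight is
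$$M(1,t)+\sum_{r=2}^s\bigl(M(r,t_r)-M(r-1,t_r)\bigr)\ \ge\ M(s,t),$$
with equality for the hook.

Put $L=1+2\sum_e|\delta(e)|$, $w=Lw_0+\delta$ and $b=LfB$. Then (3.3) holds. By Proposition 3.1 and the choice of $L$, every minimum $w$-weight separation is a configuration. Replacing its grid paths by hooks does not increase its weight, which gives (3.4). □

Two of our junctions are drawn with straight segments in the $(X,Y)$-plane, with a node at every endpoint and crossing, and with the potential

(3.5) $\quad p(X,Y)=(X+Y,\ Y-2X,\ X-2Y)$.

This map sends the directions $(1,1)$, $(3,2)$, $(-1,0)$, $(0,-1)$ to $(2,-1,-1)$, $(5,-4,-1)$, $(-1,2,-1)$, $(-1,-1,2)$. So the first two directions are 1-tight, west is 2-tight, and south is 3-tight. None of the four is tight for another index, and none of their reverses is tight at all.

**Example.** The *triangular junction* $\Delta_N$ lies in the square $|X|,|Y|\le4N$. Put $(t_1,t_2,t_3)=(Y-X,-Y,X)$, and take the lines $t_i=s$ for all integers $s$ with $|s|\le N$. Direct them north-east, west and south for $i=1,2,3$, respectively. Keep each line from its first crossing to the boundary of the square, where it ends in port $s$ of side $i$. Sides and ports are then numbered counterclockwise. The junction has $O(N^2)$ edges. Its centres correspond to the triples $t\in\{-N,\dots,N\}^3$ with sum $0$, and there are more than $N^2$ of them.

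For three terminals we use the frame $K_{2,3}$. At its nodes of degree 3 we place a junction $J$, whose sides and ports are numbered clockwise, and a junction $J'$, numbered counterclockwise. For $i=1,2,3$, side $i$ of $J$ is joined to the rows of a grid whose columns are joined to side $i$ of $J'$. Seen from $J$ towards $J'$, the ports of all four sides involved are numbered from left to right. So we may label rows and columns by the numbers of the ports to which they are joined.

Call this assembly $\Theta(J,J')$. It has one standard configuration $S_{uv}$, regarded as an edge set, for each centre $u$ of $J$ and centre $v$ of $J'$. Given centre costs $\varphi,\psi$ and Monge matrices $M_1,M_2,M_3$, the cost of $S_{uv}$ is

(3.6) $\quad\displaystyle \varphi(u)+\psi(v)+\sum_{i=1}^3M_i\bigl(t_i(u),t_i(v)\bigr)$.

Let $\Theta_N$ be the case in which $J'=\Delta_N$ and $J$ is its mirror image. It has $O(N^2)$ edges.

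## 4

In this section we show that a circuit for $\Theta_N$ has $\Omega(N^4)$ gates. We assign a gate to each pair $(u,v)$ and show that each gate is assigned to only boundedly many pairs.

We begin with the geometry. A *track* consists of a line of one junction, the bundle edge at its port, and the row or column to which that edge leads. A track is a path. There are six families of tracks, one for each side of each junction. Tracks of one family are disjoint, and tracks of different families share at most one node.

The *sites* of $S_{uv}$ are $u$, $v$ and the three corners. They divide $S_{uv}$ into six *stretches*, each running from a centre to a corner along a track. There is one stretch for each family, and stretches include their ends. Two of the six tracks of $S_{uv}$ can meet only at a common end of their stretches. Any two of the three tracks through a centre determine that centre.

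**Proof of the lower bound in Theorem 2.1.** Take a circuit for $\Theta_N$. Evaluate it at $\lambda w$, divide by $\lambda$, and let $\lambda\to\infty$. This shows that all constants may be replaced by $0$. By continuity, the circuit is also correct for non-negative weights.

Associate with each gate a set of non-negative integer vectors. The input $e$ gets $\{\mathbf 1_{\{e\}}\}$ and a constant gets $\{0\}$. A minimum gate gets the union of the sets of its arguments, and a sum gate gets their Minkowski sum. The value of a gate is the minimum of $w\cdot a$ over the vectors $a$ in its set. Let $A$ be the set at the output.

The support of each $a\in A$ is a separation: use weight $0$ on the support and $1$ elsewhere. Also, $\mathbf 1_S\in A$ for every inclusion-minimal separation $S$. To see this, use weight $1$ on $S$ and $|S|+1$ elsewhere. The optimum is $|S|$. A vector of $A$ attaining it has support contained in $S$, hence equal to $S$, and so it is $\mathbf 1_S$.

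Let $S=S_{uv}$, which is minimal by Proposition 3.1. For each of the five sites, mark one incident edge of $S$ within the same piece. Fix a derivation of $\mathbf 1_S$ in the circuit. It passes a subset of $S$ to one argument of each minimum gate that it visits, and splits a subset between the two arguments of each sum gate.

Descend from the output for as long as the current subset can be kept to at least three marked edges. We stop at a sum gate, which we assign to $(u,v)$. Let $S_1,S_2$ be the subsets passed to its first and second arguments, and let $S_3$ be the rest of $S$. Each of these three *parts* has at most two marked edges. Let $Z$ be the set of nodes incident with edges of two different parts.

**Claim 1.** *At least two stretches at $u$, and at least two stretches at $v$, meet $Z$.*

**Proof.** If a stretch avoids $Z$, the marked edges at its two ends lie in the same part. Two such stretches at one centre would put three marked edges in one part. □

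**Claim 2.** *The set $Z$ depends only on the assigned gate.*

**Proof.** Let $S'$, with parts $S'_1,S'_2,S'_3$, be assigned the same gate, and fix $c\in\{1,2,3\}$. Exchanging the corresponding portions of the two derivations shows that $A$ contains both
$$\mathbf 1_S-\mathbf 1_{S_c}+\mathbf 1_{S'_c}\qquad\text{and}\qquad\mathbf 1_{S'}-\mathbf 1_{S'_c}+\mathbf 1_{S_c}.$$
Each has $w_0$-weight at least $fB$, and the two weights add up to $2fB$. By Proposition 3.1, both are incidence vectors of configurations.

Say that an edge has *type $i$* if it lies on a track belonging to side $i$ of either junction. Each edge has exactly one type. Direct the tracks of $J$ away from $J$ and those of $J'$ towards $J'$. In any configuration, the edges of type $i$ form a directed path from the centre in $J$ to the centre in $J'$.

For a vector $a$ and a node $z$, let $\partial a(z)$ be the triple of net outflows of $a$ at $z$ in the three types, taken modulo $(1,1,1)$. Then $\partial$ is additive and vanishes on all configurations. Hence $\partial\mathbf 1_{S_c}=\partial\mathbf 1_{S'_c}$.

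The three paths of $S$ are internally disjoint. So $\partial\mathbf 1_{S_c}(z)\ne0$ exactly when $S_c$ contains some, but not all, of the edges of $S$ at $z$. Thus $Z$ is the union of the supports of the three functions $\partial\mathbf 1_{S_c}$. The same description holds for $S'$. □

**Claim 3.** *For each assigned gate there is a set $Z^*$ of at most 30 nodes with the following property. If $S'$ is assigned this gate, then every stretch of $S'$ that meets $Z$ lies on a track that meets $Z^*$.*

**Proof.** Fix one $S$ assigned the gate. For each of its six tracks $T$, put all of $Z\cap T$ into $Z^*$ if $|Z\cap T|\le5$. Otherwise put in the first and last nodes of $Z$ along $T$.

Let $z\in Z$ lie on a stretch of $S'$ with track $T'$. Choose a track $T$ of $S$ through $z$. We are done if $|Z\cap T|\le5$ or $T=T'$, so assume neither.

By Claim 2, all of $Z$ lies on $S'$. A track that is not a track of $S'$ has at most five nodes on $S'$, so $T$ is a track of $S'$. The nodes of $S'$ on $T$ then form one stretch, which contains $Z\cap T$. Since $z$ also lies on $T'$, it is an end of that stretch. So $z$ is the first or last node of $Z$ on $T$, and $z\in Z^*$. □

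At most 30 tracks of each family meet $Z^*$. By Claims 1 and 3, a gate leaves at most $3\cdot30^2$ possibilities for $u$, and as many for $v$. There are more than $N^4$ pairs $(u,v)$. So the circuit has $\Omega(N^4)$ gates, while $n=O(N^2)$. □

## 5

In this section we prove the polyhedral lower bounds. Consider a family of valid inequalities for a polyhedron $P$ and a family of points of $P$. A *rectangle* is a pair of subfamilies such that each of its inequalities has positive slack at each of its points.

**Proposition 5.1** (Yannakakis [24]). *If $P$ has an extended formulation of size $r$, then $r+1$ rectangles cover all pairs with positive slack.*

**Proof.** Choose a preimage of each point in the solution set $Q$ of the formulation. The inequalities that are nowhere tight on $P$ form one rectangle with all the points. Any other inequality defines a non-empty face of $Q$, obtained by making some set $I$ of the $r$ inequalities tight. It has positive slack at a point exactly when some member of $I$ is strict at the preimage. This gives one rectangle for each of the $r$ inequalities. □

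**Proof of the lower bound in Theorem 2.2.** We use $\Theta_N$ with $N=2h$. For $(x,y,z)\in[h]^3$, let $S(x,y,z)$ be the standard configuration with
$$t(u)=(x,y,-x-y),\qquad t(v)=(x,z,-x-z).$$

Fix $(x_0,y_0,z_0)\in[h]^3$. For arbitrary centres $u,v$, let $\alpha,\beta,\alpha',\gamma\in\{0,1\}$ indicate, respectively, the conditions
$$t_1(u)=x_0,\qquad t_2(u)\ge y_0,\qquad t_1(v)=x_0,\qquad t_2(v)\le z_0.$$
Put $\varphi(u)=(1-\alpha)(1-\beta)$ and $\psi(v)=-(1-\alpha')\gamma$. Put $M_1(s,t)=(s-t)^2$ and $M_3=0$. Let $M_2(s,t)$ be $1$ if $s\ge y_0$ and $t\le z_0$, and $0$ otherwise. All three matrices are Monge.

If $t_1(u)\ne t_1(v)$, the cost (3.6) is at least $1-1=0$. Otherwise $\alpha=\alpha'$, and the cost is

(5.1) $\quad(1-\alpha)(1-\beta)-(1-\alpha)\gamma+\beta\gamma=\alpha\beta\gamma+(1-\alpha)(1-\beta)(1-\gamma)$.

So all costs are non-negative, and Proposition 3.2 gives a valid inequality $w\cdot\xi\ge b$ for the dominant. Its slack at $S(x,y,z)$ is (5.1). This is positive exactly when
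$$(x=x_0,\ y\ge y_0,\ z\le z_0)\quad\text{or}\quad(x\ne x_0,\ y<y_0,\ z>z_0).$$

In particular, the inequality of each triple has positive slack at the configuration of the same triple. Suppose the pairs arising in this way from $(x,y,z)$ and $(x',y',z')$ lie in one rectangle. If $x\ne x'$, then $y<y'$ and $y'<y$, which is impossible. If $x=x'$, then $y=y'$ and $z=z'$. Hence $h^3$ rectangles are needed. Since $n=O(h^2)$, the result follows from Proposition 5.1. □

**Proof of the lower bound on $\mathrm{lp}_k$ in Theorem 2.3.** Let $m=\lfloor\sqrt k\rfloor\ge2$. Draw $m$ circles, every two crossing twice and no three concurrent. Split each crossing into two nodes joined by a new edge, each node keeping two consecutive old edges.

This gives a frame $F$ with all degrees 3 and with $m(m-1)+2\le k$ regions. Any missing terminals can be added to $G$ as pendant neighbours of a terminal, which changes no slacks. The circles become cycles $C_1,\dots,C_m$, which we direct. Each node lies on two of these cycles, and every two cycles share a node.

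Put $N'=4mN^2$ and place $\Delta_{N'}$ at every node. All junctions are numbered counterclockwise, so each bundle joins port $s$ to port $-s$. Read port numbers as outflows. The configurations are then the integer circulations on $F$ with absolute values at most $N'$.

Let $\lambda_j=mN+j$. For $x\in[N]^m$, let $S(x)$ be the configuration that sends $\lambda_jx_j$ units around each $C_j$. For $i\ne j$ we have $\gcd(\lambda_i,\lambda_j)<m$. So $\lambda_ia=\pm\lambda_ja'$ with $|a|,|a'|<N$ forces $a=a'=0$. It follows that the flow on any edge determines $x_j$ for each cycle $C_j$ through that edge.

Call a centre *legal* if some $S(x)$ uses it. At a node on $C_i$ and $C_j$, the legal centres correspond to the pairs $(x_i,x_j)$. If all centres of a configuration are legal, then consecutive nodes of $C_j$ agree on $x_j$, and so the configuration is some $S(x)$.

A *colouring* $\kappa$ is a list of maps $\kappa_j:[N]\to\{0,1\}$, $j\in[m]$. Write $\kappa(x)=\sum_j\kappa_j(x_j)$. Then
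$$(\kappa(x)-1)^2=1-\sum_j\kappa_j(x_j)+2\sum_{i<j}\kappa_i(x_i)\kappa_j(x_j).$$
Assign each term on the right to one node lying on the cycles that the term involves. Let a legal centre cost the sum of the terms assigned to its node, and let an illegal centre cost $m$. Then every configuration has non-negative cost. By Proposition 3.2, there is a valid inequality whose slack at $S(x)$ is $(\kappa(x)-1)^2$.

Choose $\kappa$ uniformly at random. The expected number of $x$ with $\kappa(x)=0$ is $(N/2)^m$, and all these pairs $(\kappa,x)$ have positive slack. We bound the expected number covered by one rectangle, with point set $X\subseteq[N]^m$.

Regard $x$ as the set $\{(j,x_j):j\in[m]\}$. A *sunflower* is a family of sets whose pairwise intersections are all equal. For $x\in X$, let $s(x)+1$ be the largest size of a sunflower in $X$ containing $x$. By the Erdős–Rado lemma [9], any family of more than $m!(s+1)^m$ sets of size $m$ contains a sunflower of size $s+2$. So at most $m!(s+1)^m$ points have $s(x)=s$.

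Condition on $\kappa(x)=0$. The other $s(x)$ members $y$ of a largest sunflower through $x$ have disjoint non-empty differences $y\setminus x$. So the events $\kappa(y)=1$ are independent, and each has probability at least $2^{-m}$. If $\kappa$ belongs to the rectangle, none of these events occurs. The expected number of covered pairs is therefore at most
$$\sum_{s\ge0}m!\,(s+1)^m(1-2^{-m})^s,$$
which depends only on $m$. Thus $\Omega(N^m)$ rectangles are needed. Since $n=O(N^4)$ for fixed $k$, the result follows from Proposition 5.1. □

## 6

This section contains the proof of Theorem 2.4. A grid can hold only a Monge matrix, so we must add a large bilinear term to an arbitrary table before storing it. We arrange for the terms in two grids to cancel. For this, ports 2 and 3 must move in opposite directions in one junction and in the same direction in the other, while port 1 stays fixed.

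Let $g\ge2$ and $q=g^2$. The indices $i,j,z$ range over $\{0,\dots,g-1\}$.

**Proposition 6.1.** *There are junctions $J$ and $J'$, numbered clockwise and counterclockwise respectively, with ports $1,\dots,q$ on every side, and a bijection $\sigma$ from the pairs $(i,j)$ to $[q]$, such that*

(6.1) *$J$ has exactly one centre with ports $(y,x,q+1-x)$ for each $x,y\in[q]$, and no other centres;*

(6.2) *for all $i,j,z$, the junction $J'$ has a centre $v_{ijz}$ with ports $(\sigma(i,j),\ gi+z+1,\ gj+z+1)$.*

*Both have $O(g^4)$ edges and polynomially bounded potentials, and can be constructed in time $O(g^4\log g)$.*

**Proof.** For $J$, take the square grid graph on the points $(X,Y)\in[q]^2$. Add pendant ports at unit distance on the north, east and west, forming sides 1, 2 and 3. Use the potential $(2Y,X-Y,-X-Y)$. The tight steps for the three sides are exactly the steps north, east and west, respectively. So $J$ is a junction, and clockwise numbering gives (6.1).

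For $J'$, use the potential (3.5) and the points
$$v_{ijz}=(3gj+z,\ -3g^2i-z)$$
in the rectangle $-1\le X\le9g^2$, $-3g^3\le Y\le9g^2$. These points lie on $q$ horizontal and $q$ vertical lines. Draw each horizontal line from the last vertical line to the west boundary, giving side 2. Draw each vertical line from the top horizontal line to the south boundary, giving side 3.

For each $(i,j)$, draw a *comb*. Its *spine* runs from $v_{ij0}$ in direction $(3,2)$ to the east boundary, where it ends in a port of side 1. For each $z\ge1$, a *tooth* runs from $v_{ijz}$ in direction $(1,1)$ to the point
$$v_{ijz}+(5z,5z)=v_{ij0}+(6z,4z)$$
of the spine.

On this comb, the function $2X-3Y$ takes values in an interval of length less than $5g$ that starts at $3g(2j+3gi)$. These starting values differ by at least $6g$, so different combs are disjoint. The tight steps are those going east along a comb, west along a horizontal line, and south along a vertical line. Hence $J'$ is a junction. Counterclockwise numbering gives (6.2), where $\sigma(i,j)$ is the number of the port of the spine.

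The horizontal lines, vertical lines and spines number $3q$, so they have $O(g^4)$ crossings. There are fewer than $g^3$ teeth. Each spans less than $5g$ in both coordinates and so contains $O(g)$ nodes. Thus $J'$ has $O(g^4)$ edges. All coordinates of nodes are multiples of $1/6$, so multiplying the potential by 6 makes it integral. To build the graph, list the crossings and sort them along each segment. □

**Proposition 6.2.** *For each $x\in[q]$, let $A_x,B_x,C_x$ be $g\times g$ matrices with integer entries between $0$ and $W$, where $W\ge1$. In time $O(g^4\log g)$ one can construct a number $b$ and a planar three-terminal instance with $O(g^4)$ edges whose optimum is*
$$b+\min_{x,i,j,z}\bigl(A_x(i,j)+B_x(i,z)+C_x(j,z)\bigr).$$
*Its weights are positive integers bounded by a polynomial in $g$ and $W$.*

**Proof.** Use $\Theta(J,J')$ with the junctions of Proposition 6.1. Put $K=10Wq^2$ and
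$$\begin{aligned}
M_1(s,t)&=K(s-t)^2,\\
M_2(s,t)&=-2Wst+B_s(i,z)&&\text{for }t=gi+z+1,\\
M_3(s,t)&=-2Wst+C_{q+1-s}(j,z)&&\text{for }t=gj+z+1.
\end{aligned}$$
These matrices are Monge, because a mixed second difference of entries between $0$ and $W$ is at most $2W$.

For the centre $u$ of $J$ with ports $(\sigma(i,j),x,q+1-x)$, put
$$\varphi(u)=2Wgx(i-j)+A_x(i,j).$$
Put $\psi(v_{ijz})=2W(q+1)(gj+z+1)$, and put $\psi=K$ on all other centres of $J'$.

Consider this $u$ together with a centre $v_{ijz}$ having the same $(i,j)$. Then $M_1$ contributes $0$. Moreover,
$$x(gi+z+1)+(q+1-x)(gj+z+1)=gx(i-j)+(q+1)(gj+z+1).$$
So the terms with factor $2W$ cancel, and the cost (3.6) is $A_x(i,j)+B_x(i,z)+C_x(j,z)\le3W$.

For every other pair of centres, $M_1$ or $\psi$ contributes at least $K$. Both are non-negative, and each of $\varphi,M_2,M_3$ is at least $-2Wq^2$. The cost is then at least $4Wq^2>3W$. The result follows from Proposition 3.2. □

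**Proof of Theorem 2.4.** Shift the weights so that they are non-negative. Give each missing edge, and each pair of equal nodes, a weight larger than that of any triangle. By adding isolated nodes, assume $N=\nu^5$ for an integer $\nu\ge2$.

Name each node by a first coordinate with $\nu^2$ values and a second coordinate with $g=\nu^3$ values. An ordered triple of nodes is then specified by its three second coordinates $i,j,z$ and by one index $x$ that lists its three first coordinates. This index has $\nu^6=q$ values. The three edge weights of the triple have the form $A_x(i,j)$, $B_x(i,z)$, $C_x(j,z)$. Proposition 6.2 gives a single instance with $O(g^4)=O(N^{12/5})$ nodes, whose optimum determines the answer. □

## 7

It remains to relate the two models and to prove the upper bounds. The first proposition is a version of a result of Martin, Rardin and Campbell [21].

**Proposition 7.1.** *A circuit of size $s$ for $(G,V')$ gives an extended formulation of size $O(s)$.*

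**Proof.** As in Section 4, assume that all constants are $0$. Give each wire a non-negative variable. For a gate $\gamma$, let $y_\gamma$ be the sum of the variables on its outgoing wires, plus $1$ if $\gamma$ is the output. At a sum gate, require each incoming wire to carry $y_\gamma$. At a minimum gate, require the two incoming wires to carry $y_\gamma$ in total. For the input gate of each edge $e$, require $\xi_e\ge y_e$.

Fix $w\ge0$. At each sum or minimum gate $\gamma$, the product of $y_\gamma$ and the value of $\gamma$ is at most the sum, over its incoming wires, of the variable times the value on the wire. Adding these inequalities shows that $w\cdot\xi$ is at least the output value. Equality is attained by using only a cheaper argument at each minimum gate and taking $\xi_e=y_e$.

So the projection onto $\xi$ and the dominant have the same minimum for every $w\ge0$. Both are polyhedra closed under increasing coordinates, so they are equal. □

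This gives the lower bound on $\mathrm{dp}_k$ in Theorem 2.3. It also means that we need only prove the upper bounds for circuits.

**Proof of the upper bounds in Theorems 2.1–2.3.** Fix a plane embedding of $G$, with dual $G^d$. For each $j\in[k]$, fix a path $P_j$ in $G$ from terminal $k$ to terminal $j$. Label each edge by the vector in $\mathrm{GF}(2)^k$ whose $j$th coordinate records membership in $P_j$. The label of a walk is the sum of the labels of its edges.

The edges used an odd number of times by a closed walk of $G^d$ form the coboundary of a node set of $G$. This set contains exactly one of terminals $i$ and $j$ if and only if coordinates $i$ and $j$ of the label of the walk differ.

Let $d_\alpha(a,a')$ be the minimum weight of a walk from $a$ to $a'$ in $G^d$ with label $\alpha$. These numbers are distances in the covering graph whose nodes are the pairs $(a,\alpha)$; compare [10]. Whether they are finite does not depend on the weights, so infinite terms can be omitted below.

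A *pattern* is a planar multigraph, with loops allowed, that has at most $2k$ nodes and $3k$ edges, and a label $\lambda(e)\in\mathrm{GF}(2)^k$ on each edge. We require that, for all $i\ne j$, some cycle has a label whose coordinates $i$ and $j$ differ. We claim that the minimum weight of a $V'$-cut is the minimum of

(7.1) $\quad\displaystyle\sum_{e=aa'}d_{\lambda(e)}\bigl(\mu(a),\mu(a')\bigr)$

over all patterns and all maps $\mu$ from their nodes to the nodes of $G^d$.

By the remark on closed walks, the union of the walks in (7.1) is always a $V'$-cut. Conversely, a minimum $V'$-cut leaves exactly $k$ components. So it forms a subgraph of $G^d$ with cycle rank $k-1$ and with no node of degree 1. Suppress its nodes of degree 2, keeping one in each component that is a cycle. A component of cycle rank $\rho$ then has at most $\max(1,2\rho-2)$ nodes and at most $3\rho$ edges. Label each new edge by the label of the path it replaces. This gives a pattern for which (7.1) is at most the weight of the cut, and the claim follows. For $k=3$, it also shows that patterns with at most two nodes suffice.

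For fixed $k$, the Floyd–Warshall recurrence computes all $d_\alpha$ with $O(n^3)$ gates. The number of patterns depends only on $k$. Each is planar and so has treewidth $O(\sqrt k)$. The usual recurrence over a tree decomposition therefore minimizes (7.1) with $n^{O(\sqrt k)}$ gates. This completes the proof of Theorem 2.3.

For $k=3$ there are only $O(n^2)$ sums (7.1), so it suffices to compute the distances with $O(n^2\log n)$ gates. To *eliminate* a node is to join all its remaining neighbours and then remove it. By [20], a planar graph with $O(n)$ nodes has an elimination order that creates $O(n\log n)$ edges and considers $O(n^{3/2})$ pairs of neighbours. The same bounds hold for the covering graph if the copies of each node are eliminated consecutively.

When a node $z$ is eliminated, replace the length $\ell(aa')$, for each pair of its remaining neighbours, by
$$\min\{\ell(aa'),\ \ell(az)+\ell(za')\}.$$
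Keep all edges so obtained; they do not change any distance. An interior node of a path that precedes both its neighbours in the order can now be bypassed at no cost. So every distance is attained by a path that first ascends and then descends in the order. One upward and one downward sweep over the edges compute all distances from a given source with $O(n\log n)$ gates. There are $O(n)$ sources, which completes the proofs of Theorems 2.1 and 2.2. □
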